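# Finite-Sample Convergence of Generalized Sequential Monte Carlo for Redistricting on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Sequential Monte Carlo (gSMC) algorithm of O'Sullivan, Imai and McCartan (2026) converges as the number $N$ of particles grows, but their theorem does not say how large $N$ must be. We answer this question for the spanning tree distribution on a square grid with $m$ vertices and $D$ districts. First, the mean squared error of the algorithm is at most $e^{O(D^2)}(\log m)^{O(D)}/N$, even under exact population balance. For fixed $D$, polylogarithmically many particles therefore suffice. Second, each particle costs $m^{3/8+o(1)}$ spanning trees for fixed $D$. Finally, the algorithm samples a plan within total variation distance $\varepsilon$ of the target in time $e^{O(D^2)}m^{11/8+o(1)}\varepsilon^{-2}$. The best earlier guarantee for exact balance has $D$ in the exponent of $m$.

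***Keywords*** redistricting simulation • Sequential Monte Carlo • spanning trees • loop-erased random walk

## 1 Introduction

Conclusions drawn from an ensemble of simulated districting plans are only as reliable as the sampler that produced it. Sequential Monte Carlo (SMC) samplers build such ensembles by repeatedly splitting and resampling partial plans (McCartan and Imai, 2023). O'Sullivan, Imai and McCartan (2026) generalized this method and derived its optimal weights. Their main result, Theorem 3.1, gives almost sure convergence and a central limit theorem as $N\to\infty$ on a fixed map.

That theorem leaves the asymptotic variance unspecified. As Cannon, DeFord and Duchin (2024) emphasize, a guarantee of this kind is compatible with severe degeneracy at realistic sample sizes. General finite-sample bounds for SMC exist (Jasra et al., 2013; Huggins and Roy, 2019; Marion et al., 2023), but they depend on weight bounds, divergences or mixing times that have not been controlled for redistricting.

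Running-time guarantees come from a different line of work. Charikar et al. (2022) proposed sampling a random forest and rejecting it unless it is balanced. Cannon, Pegden and Tucker-Foltz (2024) proved that rejection sampling takes polynomial time on grids for fixed $D$, and Cannon et al. (2025) accelerated the splitting step for two districts. The degree of the polynomial grows with $D$, because all population constraints must be met in one attempt. Akitaya et al. (2026) identify this as the obstacle separating samplers with guarantees from samplers used in practice.

In this paper, we show that gSMC overcomes this obstacle on square grids. First, we replace the asymptotic theorem with an error bound that holds for every $N$ and grows only polylogarithmically with the size of the map. The bound applies to the existing algorithm, with its optimal weights and either of its splitting schedules.

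Second, we determine the acceptance rate of every splitting step up to polylogarithmic factors. Together, these results give a sampler whose polynomial exponent does not depend on $D$. It runs in polynomial time for $D=O(\sqrt{\log m})$. To our knowledge, no such sampler was previously known under exact balance.

## 2 The Problem Formulation

### 2.1 Setup

Except in Proposition 3.1, the map $G$ is the $n\times n$ grid, each of its $m=n^2$ vertices has population one, and $D\ge2$ divides $m$. Let $P=m/D$, and fix a tolerance $0\le\Delta\le P/2$. Exact balance is the case $\Delta=0$.

A *region* is a connected induced subgraph $H$ together with a number of seats $s\geq1$. It is *balanced* if $s(P-\Delta)\le |H|\le s(P+\Delta)$, and it is a *multidistrict* if $s>1$. A *plan* is an unordered partition of $G$ into balanced regions whose seats sum to $D$.

Under the *any-valid* schedule, $\mathcal P_r$ consists of all plans with $r$ regions. Under the *district-only* schedule, it consists of those with at most one multidistrict. We call $\xi'\in\mathcal P_{r-1}$ a *parent* of $\xi\in\mathcal P_r$, and $\xi$ a *child* of $\xi'$, if $\xi'$ is obtained by merging two adjacent regions of $\xi$. The set of edges between these two regions is $\mathcal C(\xi',\xi)$. Every plan with at least two regions has a parent.

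### 2.2 Target Distribution

Let $\tau(H)$ be the number of spanning trees of $H$. For $\xi\in\mathcal P_r$, put
$$\gamma_r(\xi)=\prod_{H\in\xi}\tau(H),\qquad Z_r=\sum_{\xi\in\mathcal P_r}\gamma_r(\xi),\qquad \pi_r=\gamma_r/Z_r .$$
The final target $\pi_D$ is the spanning tree distribution. It corresponds to the default compactness parameter $\rho=1$ of O'Sullivan et al. We write $\mu(f)=\sum_\xi\mu(\xi)f(\xi)$.

## 3 The Algorithm and Its Convergence

### 3.1 The gSMC Algorithm

To propose a child of $\xi'$, the algorithm selects a multidistrict and draws a uniform spanning tree on it. A *cut* is an edge of this tree together with an allocation of the seats to its two sides. Each cut that produces a member of $\mathcal P_r$ is chosen with probability $1/\mathcal K$. With the remaining probability, the proposal fails.

We assume that each multidistrict is selected with probability at least $1/D$. This covers the recommended choices, proportional to $s^\alpha$ with $0\le\alpha\le1$.

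We take $\mathcal K=4D^3(\Delta+1)$, which bounds the number of valid cuts. Indeed, root the tree. The part below a valid cut has at most $D$ possible seat numbers, and at most $2D\Delta+1$ possible sizes for each. Parts of equal size are disjoint and have at least $P/2$ vertices, so at most $2D$ of them have any given size.

Let $\varphi(\xi',\xi)$ be the probability of selecting the multidistrict whose split gives $\xi$. The proposal kernel and the optimal weights of O'Sullivan et al. are
$$M_r(\xi',\xi)=\frac{\varphi(\xi',\xi)\,|\mathcal C(\xi',\xi)|}{\mathcal K}\,\frac{\gamma_r(\xi)}{\gamma_{r-1}(\xi')},\qquad w_r(\xi)=\frac{\gamma_r(\xi)}{(\gamma_{r-1}M_r)(\xi)}=\frac{\mathcal K}{b(\xi)},$$
where $b(\xi)=\sum_{\xi'}\varphi(\xi',\xi)|\mathcal C(\xi',\xi)|$, summed over parents. The kernel $M_r$ is sub-Markov, and its missing mass is the probability of failure.

The algorithm starts from $\hat\pi_1^N=\pi_1$. At step $r$, it draws a plan from $\hat\pi^N_{r-1}$ and proposes a child, repeating both draws until it has $N$ successes $\xi_r^{(1)},\dots,\xi_r^{(N)}$. It then sets
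$$\hat\pi_r^N\propto\sum_{i=1}^N w_r(\xi_r^{(i)})\,\delta_{\xi_r^{(i)}}.$$
If no current particle has a child, the run is stuck, and we define all later estimates to be zero.

### 3.2 Main Results

**Theorem 3.1 (Finite-Sample Convergence of gSMC).** *There is an absolute constant $C$ with the following property. Suppose $n\ge D^C$, and put*
$$A=e^{CD^2}(\log m)^{CD}.$$
*For every tolerance $0\le\Delta\le P/2$, either schedule, every $N\geq1$, every $2\le t\le D$ and every $h:\mathcal P_t\to[-1,1]$,*
$$\mathbb E\big[(\hat\pi_t^N(h)-\pi_t(h))^2\big]\le \frac AN .$$
*With probability at least $1-A/N$, the algorithm finishes after drawing at most $ANm^{3/8}$ spanning trees.*

By Fatou's lemma, the asymptotic variance in the theorem of O'Sullivan et al. satisfies $V_{\rm SMC}(h)\le A$.

**Corollary 3.1 (Running Time).** *Under the same assumptions, for $0<\varepsilon<1$, one can sample a plan within total variation distance $\varepsilon$ of $\pi_D$ in expected time $e^{O(D^2)}m^{11/8+o(1)}\varepsilon^{-2}$.*

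*Proof.* Take $N=\lceil4A/\varepsilon^2\rceil$, abort after $ANm^{3/8}$ trees, and output a draw from $\hat\pi_D^N$. The error is at most $\sqrt{A/N}+A/N\le\varepsilon$. A uniform spanning tree can be drawn in time $m^{1+o(1)}$ (Schild, 2018), and the other work per tree is $D^{O(1)}m$. Finally, $(\log m)^D\le\exp\{D^2+(\log\log m)^2\}$. ∎

### 3.3 Structure of the Proof

Define
$$Q_r(\xi',\xi)=M_r(\xi',\xi)w_r(\xi),\qquad Q_{r,t}=Q_{r+1}\cdots Q_t,$$
with $Q_{t,t}$ the identity. Then $\gamma_{r-1}Q_r=\gamma_r$. The acceptance rate at step $r$ is $p_r=\pi_{r-1}(M_r1)=\gamma_r(1/w_r)/Z_{r-1}$. The error is governed by
$$\chi=\max_{2\le r\le t\le D}\ \max_{f\in\{1,\,1/w_t\}}\frac{\gamma_r(1/w_r)\;\gamma_r\big(w_r(Q_{r,t}f)^2\big)}{\gamma_t(f)^2}.$$
By Cauchy–Schwarz, $\chi\ge1$.

**Proposition 3.1 (Error Bound for General Maps).** *Consider any map and targets for which $\gamma_{r-1}M_r>0$ on the support of $\gamma_r$, and use the optimal weights. For $|h|\le1$, the mean squared error of $\hat\pi_t^N(h)$ is at most $80D^2\chi/N$. With probability at least $1-17D^2\chi/N$, the run uses at most $6N\sum_r1/p_r$ proposals.*

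**Proposition 3.2 (Bounds on the Grid).** *In the setting of Theorem 3.1, and for $C$ large enough, $\chi\le A$ and $A^{-1}m^{-3/8}\le p_r\le Am^{-3/8}$ for all $r$.*

Theorem 3.1 follows after enlarging $C$. Proposition 3.1 adapts the standard martingale decomposition for particle systems (Del Moral, 2004). The main work is Proposition 3.2.

Its difficulty is that a region with a narrow neck can be far easier to split than a typical region. We prove that the area cut off by a random split is spread out in any region, however rough its boundary. It follows that splits along a boundary of diameter $d$ contribute at most about $(n/d)^{3/4}$ times the typical amount to $Q_r1$. On the other hand, the optimal weights give such splits a share of at most about $(d/n)^{5/4}$ of the target mass. The product of these factors is bounded, which controls the second moment.

## 4 Extensions

**Corollary 4.1 (Bounded Score Functions).** *Suppose each $\gamma_r$ is multiplied by $e^{-J}$, where $|J|\le J_0$ on all plans, and the optimal weights are used. Then Theorem 3.1 holds with $A$ replaced by $Ae^{CDJ_0}$.*

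*Proof.* The kernels $M_r$ are unchanged, while $\gamma_r$ and $w_r$ change pointwise by a factor of at most $e^{2J_0}$. Hence $\chi$ and $p_r$ change by a factor of at most $e^{CDJ_0}$. Apply Proposition 3.1. ∎

## 5 Conclusion

We have shown that gSMC on square grids needs only polylogarithmically many particles for a fixed number of districts. The constants are large, so the result describes how the cost scales and does not recommend a numerical sample size.

Several questions remain open. Our grid analysis does not cover irregular maps, $\rho\ne1$, the alternative sampling spaces, or added MCMC moves. The factor $e^{CD^2}$ comes from cutting the grid into thin strips in Lemma A.2, and a better lower bound there would reduce it. We do not know whether a cost polynomial in both $m$ and $D$ is possible.

## A Proofs

### A.1 Notation and Known Results

Distances and diameters use the sup norm, and $B(x,a)$ is the closed box of radius $a$ about $x$. We put
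$$L=\lceil D\log m\rceil,\qquad q=(\Delta+1)/m.$$
The letters $c,C$ denote positive absolute constants, and $\Lambda$ denotes $L^C$. All three may change between occurrences.

A quantity is *negligible* if it is at most $e^{-cL^2}$. By taking the constant in Theorem 3.1 large, we may assume that $m$ and $L$ are large and that $n$ exceeds each power of $L$ used below. A negligible quantity then stays negligible when multiplied by $m^{CD}e^{CD^2}$.

We use four known results.

**(K1) Wilson's algorithm** (Wilson, 1996). In a spanning forest with prescribed roots, each other vertex has an *arrow* pointing toward its root. The resulting path is its *branch*. A uniform such forest is generated by taking vertices in any order and adding the loop-erasure of a random walk stopped on the current forest. The planar dual of a uniform spanning tree of a rectangle is a uniform forest rooted at the boundary of the dual rectangle.

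**(K2) Effective resistance** (Lyons and Peres, 2016). The number of two-component spanning forests of $H$ separating $x$ from $y$ is $\tau(H)\mathcal R_H(x,y)$, where $\mathcal R_H$ is effective resistance. It cannot decrease when edges or vertices are deleted. It is at most $1$ for adjacent vertices, and at most $C\log m$ in a square box. Deleting an edge $xy$ multiplies $\tau(H)$ by $1-\mathcal R_H(x,y)$.

**(K3) Beurling's estimate** (Lawler and Limic, 2010, Theorem 6.8.1). There is an integer $\kappa\geq2$ with the following property. Let $a\geq1$, and let a connected set $\Gamma\subset\mathbb Z^2$ meet $B(x,a)$ without being contained in $B(x,\kappa a)$. Then simple random walk from $x$ hits $\Gamma$ before leaving $B(x,\kappa a)$ with probability at least $0.99$.

We call the walk from such an $x$, up to its exit from $B(x,\kappa a)$, a *trial*. The strong Markov property gives a *covering bound*: except with negligible probability, the points $x$ of this kind visited before hitting $\Gamma$ are covered by $L^2$ boxes of radius $\kappa a$.

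**(K4) Length of loop-erased walk.** Erase the loops of a walk from $y$ stopped on leaving a finite set $\Omega\subset\mathbb Z^2$. Distances in this statement are Euclidean, and $k\geq1$.

- Suppose every point of $\Omega'\subset\Omega$ is within distance $k$ of an infinite connected subset of $\Omega^c$. Then the path has more than $\mu k^{5/4}$ vertices in $\Omega'$ with probability at most $2e^{-c\mu}$.
- Suppose $\Omega$ contains the ball of radius $k$ about $y$. Then the path has fewer than $k^{5/4}/\mu$ edges with probability at most $Ce^{-c\mu^{3/4}}$.

These are Theorems 5.8 and 6.7 of Barlow and Masson (2010), as restated in Theorem 2.2 of Barlow and Masson (2011). We have substituted the order $k^{5/4}$ for the expected length, which follows from the up-to-constants estimate of Lawler (2014). The exponent is due to Kenyon (2000).

### A.2 Proof of Proposition 3.1

Put $\hat\gamma_1=\gamma_1$ and
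$$\hat\gamma_r=\hat\gamma_{r-1}(M_r1)\,\frac1N\sum_i w_r(\xi_r^{(i)})\,\delta_{\xi_r^{(i)}},$$
with $\hat\gamma_r=0$ once the run is stuck. Given the past $\mathcal F_{r-1}$, the new particles are independent with law proportional to $\hat\gamma_{r-1}M_r$. Therefore
$$\mathbb E[\hat\gamma_r(g)\mid\mathcal F_{r-1}]=\hat\gamma_{r-1}(Q_rg),\qquad \operatorname{Var}(\hat\gamma_r(g)\mid\mathcal F_{r-1})\le\frac{\hat\gamma_{r-1}(M_r1)\,\hat\gamma_{r-1}(Q_r(w_rg^2))}N .$$
In particular, $\mathbb E\hat\gamma_r=\gamma_r$.

Let $S$ be the first $r<D$ at which $\hat\gamma_r(M_{r+1}1)$ exceeds twice its mean $\gamma_{r+1}(1/w_{r+1})$. Put $S=D$ if there is none. Fix $t$, a function $f\in\{1,1/w_t\}$, and $|g|\le f$. Then $X_r=\hat\gamma_r(Q_{r,t}g)$ is a martingale with $X_1=\gamma_t(g)$. On $\{S\ge r\}$, the first factor in the conditional variance is at most $2\gamma_r(1/w_r)$. Summing the expected variances gives
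$$\mathbb E(X_{r\wedge S}-X_1)^2\le 2D\chi\,\gamma_t(f)^2/N\qquad(r\le t).\tag{1}$$

Let $\mathcal E$ be the event that, for all $t$, both $\hat\gamma_t(1)$ and $\hat\gamma_{t-1}(M_t1)$ lie between $1/2$ and $3/2$ times their means. The second quantity is $X_{t-1}$ for $g=1/w_t$. If $\mathcal E$ fails, one of these at most $2D$ stopped martingales deviates by more than half its mean. If $S<D$, it is the one that triggered the stop. Hence $\mathbb P(\mathcal E^c)\le16D^2\chi/N$ by (1).

On $\mathcal E$, we have $S=D$ and
$$|\hat\pi_t^N(h)-\pi_t(h)|\le 2|\hat\gamma_t(h-\pi_t(h))|/Z_t.$$
Applying (1) with $g=(h-\pi_t(h))/2$ bounds the mean squared error by $(32D+64D^2)\chi/N\le80D^2\chi/N$.

On $\mathcal E$, the conditional acceptance rate $\hat p_r=\hat\gamma_{r-1}(M_r1)/\hat\gamma_{r-1}(1)$ is at least $p_r/3$. Given the past, step $r$ uses more than $2N/\hat p_r$ proposals with probability at most $1/N$, by Chebyshev's inequality. This proves the second assertion. ∎

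### A.3 The Size of a Random Split

Let $H$ be a connected induced subgraph of $G$. A *split* is a set $U\subset H$ such that $U$ and $H\setminus U$ are nonempty and connected. Its weight is
$$\omega_H(U)=\tau(U)\tau(H\setminus U)/\tau(H).$$
When $B(p,3\ell)\subset H$, we say that $U$ *crosses* $(p,\ell)$ if each of $U$ and $H\setminus U$ meets both $B(p,\ell)$ and $H\setminus B(p,2\ell)$.

The next proof exposes the branches from a net of points, a device used by Schramm (2000) and Barlow and Masson (2011). It then factors a characteristic function over conditionally independent boxes, as in the local limit theorem of Dobrushin and Tirozzi (1977).

**Lemma A.1 (Fourier Decay).** *Let $\ell\ge L^{130}$ be an integer, let $B(p,3\ell)\subset H$, and put $W=B(p,2\ell)\setminus B(p,\ell)$. Let $\mathcal U$ be a family of splits crossing $(p,\ell)$, such that membership of a split $U$ in $\mathcal U$ depends only on $U\setminus W$. Then:*

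*(a) $\omega_H(\mathcal U)\le\Lambda$;*

*(b) $\big|\sum_{U\in\mathcal U}\omega_H(U)e^{i\theta|U|}\big|$ is negligible, uniformly for $L^{130}/\ell^2\le|\theta|\le\pi$.*

*Proof.* Order the oriented edges of $B(p,\ell)$, and classify each $U\in\mathcal U$ by the first edge $(v_1,v_0)$ that leaves it. For a fixed edge, let $F$ be a uniform forest of $H$ rooted at $v_0$ and $v_1$. Give a vertex $x$ the color $\zeta(x)=i$ if its root is $v_i$, and let $U=\{\zeta=1\}$.

Let $\mathcal B$ be the event that $U$ belongs to $\mathcal U$ and to the class of this edge. It depends only on the colors outside $W$. By (K2), weights within the class equal probabilities under $F$ times a common factor of at most $1$. There are at most $4m$ classes.

For (a), take a square net in $W$ with spacing $\lfloor\ell/L^2\rfloor$, which has at most $\Lambda$ points. Generate their branches first. A walk crossing $W$ makes at least $cL^2$ trials against these branches. Thus, except with negligible probability, every color that occurs outside $B(p,2\ell)$ also occurs on the net. The splits separating two given net points have weight at most $C\log m$, by (K2). Summing over pairs proves (a).

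For (b), it suffices to show that $|\mathbb E[e^{i\theta|U|}1_{\mathcal B}]|$ is negligible. Set
$$\delta=\max\{3,\lfloor L^{-12}|\theta|^{-1/2}\rfloor\},\qquad g=L^9\delta,\qquad R=L^{11}\delta .$$
Our assumptions give $R\le\ell L^{-66}$. Let $\mathcal N=(p+g\mathbb Z^2)\cap W$. If $B(z,3R)\subset W$, let $F_z$ be the union of the branches from $\mathcal N\cap B(z,2R)$. There are at most $25L^4$ such branches.

*Step 1: two likely events.* The following statements hold simultaneously, except with negligible probability.

- **(E1)** For each such $z$ and each $x\notin B(z,2R)$, the part of the branch of $x$ in $B(z,R)$ lies in $F_z$.
- **(E2)** Put $s=2\kappa\delta+2$. For any two branches of different colors, consider the vertices $y$ of the second that satisfy $B(y,R)\subset W$ and are within distance $s$ of the first. These are covered by $L^2$ boxes of radius $\kappa s$.

For (E1), generate $F_z$ first. Its branches all leave $B(z,3R)$, because the roots lie in $B(p,\ell)$. A walk from $x$ must survive $cR/g=cL^2$ trials to reach $B(z,R)$ without hitting $F_z$. For (E2), generate the first branch and apply the covering bound to the walk generating the second. In both cases, finish with a union bound over vertices.

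*Step 2: independent boxes.* Expose the union $F_0$ of the branches from $\mathcal N$ and from $H\setminus W$. This determines $\mathcal B$, which we now suppose holds.

Both colors of $F_0$ meet every square $\{x:|x-p|=t\}$ with $\ell<t\le2\ell$. When $g$ divides $t$, net points lie along this square at spacing $g$. It therefore contains two vertices of $F_0$ with different colors and within distance $g$ of each other.

Choose $k\ge\ell/(10R)\ge L^{65}$ such values of $t$ in $[\ell+4R,2\ell-4R]$, spaced $5R$ apart. On the $j$th square, let $z_j$ be one vertex of such a pair, chosen by a fixed rule.

Next expose the branches from all vertices outside $\bigcup_jB(z_j,2R)$, and let $F_1$ be everything exposed so far. Given $F_1$, the forest is uniform among its completions. Different boxes are nonadjacent, so they are completed independently. Thus
$$|U|=\text{constant}+\sum_{j=1}^kY_j,$$
where $Y_j$ counts the unexposed vertices of color $1$ in $B(z_j,2R)$, and the $Y_j$ are conditionally independent. The function $u(x)=\mathbb P(\zeta(x)=1\mid F_1)$ is harmonic off $F_1$, by (K1).

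*Step 3: a gap between the colors.* We claim that (E1) and (E2) imply the following property of $F_1$.

> **(G)** Each $B(z_j,R/2)$ contains a path of at most $4R$ edges, all of whose vertices are at distance at least $\delta$ from $F_1$, along which $u$ goes from at most $0.01$ to at least $0.99$.

Both colors of $F_1$ meet each square $\{x:|x-z_j|=t\}$ with $g\le t\le R/2$. Call this square *pinched* if one of its vertices has both colors of $F_1$ within distance $\kappa\delta+1$.

By (E1), $F_1\cap B(z_j,R)\subset F_{z_j}$. Applying (E2) to the at most $625L^8$ pairs of branches of $F_{z_j}$ shows that at most $CL^{10}\delta$ squares are pinched. This is less than $R/2-g$, so some square is not pinched.

On that square, call a vertex *near* if it is within distance $\delta$ of $F_1$. A near vertex sees only one color of $F_1$ within distance $\kappa\delta+1$. By (K3), its value of $u$ is within $0.01$ of that color. Adjacent near vertices see the same color, and both colors occur. Hence two near vertices seeing different colors are joined along the square by a nonempty run of vertices that are not near. These two vertices are at distance exactly $\delta$ from $F_1$, which proves (G).

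From now on, we condition on an $F_1$ satisfying (G). We show that
$$|\mathbb E e^{i\theta Y_j}|\le1-cL^{-59}\qquad\text{for every }j.\tag{2}$$

*Step 4: low frequencies.* Suppose $|\theta|\le L^{-24}/9$. Then $|\theta|Y_j\le|\theta|(4R+1)^2\le1$ and $|\theta|\delta^2\geq cL^{-24}$.

The path in (G) has adjacent vertices $z,z'$ with $u(z)\le1/2<u(z')$. Harmonicity gives $u(z)\ge1/8$, so $\operatorname{Var}\zeta(z)\ge7/64$.

Generate the branch of $z$ first. If it has color $1$, adding it to $F_1$ can only increase the probability that a walk stops at color $1$. Hence $\operatorname{Cov}(\zeta(x),\zeta(z))\ge0$ for all $x$.

If $|x-z|\le(\delta-1)/(\kappa+1)$, then (K3) shows that the walk from $x$ hits this branch before $F_1$ with probability at least $0.99$. For these $x$, of which there are at least $c\delta^2$,
$$\operatorname{Cov}(\zeta(x),\zeta(z))\ge\operatorname{Var}\zeta(z)-\mathbb P(\zeta(x)\ne\zeta(z))\ge0.09 .$$
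Thus $\operatorname{Cov}(Y_j,\zeta(z))\ge c\delta^2$, and so $\operatorname{Var}Y_j\ge c\delta^4$. With $Y_j'$ an independent copy,
$$1-|\mathbb Ee^{i\theta Y_j}|^2=\mathbb E[1-\cos\theta(Y_j-Y_j')]\ge c\theta^2\delta^4\ge cL^{-48}.$$

*Step 5: high frequencies.* Suppose $|\theta|>L^{-24}/9$, so that $\delta=3$. The path in (G) has an edge $xx'$ with $|u(x)-u(x')|\ge1/(5R)$. Therefore $\mathbb P(\zeta(x)\ne\zeta(x'))\ge1/(5R)$.

Take a completion with $\zeta(x)\ne\zeta(x')$. Let $y_0$ and $y_1$ be the last vertices in $B(x,1)$ on these two branches, indexed by color. Divide the eight-cycle around $x$ into two paths, one containing $y_0$ and the other $y_1$, so that each contains a neighbor of $x$. Redirect the other arrows on each path toward its $y_i$.

The branches of $y_0$ and $y_1$ never return to $B(x,1)$, and this box is disjoint from $F_1$. The result is therefore another completion. In it, no arrow points to $x$, and the neighbors of $x$ have both colors. The map is at most $4^8$-to-one, so this last event has probability at least $c/R$.

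The event is determined by the arrows other than that of $x$. Given those arrows, $x$ chooses uniformly among its four neighbors. Then $Y_j$ is a constant plus a Bernoulli variable with parameter in $[1/4,3/4]$. Hence $|\mathbb Ee^{i\theta Y_j}|\le1-c\theta^2/R\le1-cL^{-59}$.

This proves (2). The product of (2) over $k\geq L^{65}$ boxes is negligible, and so is the probability that $\mathcal B$ holds while (G) fails. This proves (b). ∎

Apply the lemma to the family of all crossing splits. Fourier inversion, using (a) for $|\theta|<L^{130}/\ell^2$ and (b) elsewhere, gives
$$\omega_H\{U: U\text{ crosses }(p,\ell),\ |U|=a\}\le\Lambda/\ell^2\qquad\text{for every }a.\tag{3}$$

### A.4 A Lower Bound on the Normalizing Constants

Like Cannon, Pegden and Tucker-Foltz (2024), we build plans from dual paths crossing vertical strips. To reach an exact population, we first match it modulo $n$ and then translate the strip.

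**Lemma A.2 (Lower Bound).** *For $1\le t\le D$, we have $Z_t\ge e^{-CD^2}q^{t-1}\tau(G)$.*

*Proof.* Suppose that a connected subgraph $S\subset H$ contains all edges leaving a split $U$ of $H$, and that $U\cap S$ is a split of $S$. Then
$$\omega_H(U)\ge\omega_S(U\cap S).\tag{4}$$
Indeed, deleting all but one of these edges multiplies $\tau(H)$ by $\omega_H(U)$. Delete them one at a time in both graphs and compare the factors using (K2).

Let $\ell=\lfloor n/(100D)\rfloor$. Call a split $U$ of a rectangle *vertical* if $U$ contains the first column and avoids the last.

Consider a rectangle with $n$ rows and $k=2\ell+1$ columns, and a uniform spanning tree of it. Give the dual vertices coordinates $(j,i)\in[0,k]\times[0,n]$, with $i=0$ at the top. Suppose the dual branch of $(j,1)$ ends on the bottom side. Then the $j$th edge of the top row belongs to the tree, and deleting it gives a vertical split. The resulting forest determines $j$.

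The total weight of vertical splits is therefore at least the sum over $j$ of the probability that a walk from $(j,1)$ exits at the bottom. This exit probability dominates the harmonic function
$$(j,i)\mapsto\sin(\pi j/k)\,\frac{\sinh(\mu i)}{\sinh(\mu n)},\qquad\text{where }\sinh(\mu/2)=\sin(\pi/2k).$$
Since $\mu\le\pi/k$ and $\sinh\mu\ge2/k$, the sum is at least $ce^{-\pi n/k}\ge e^{-CD}$.

Now let $S$ have $n$ rows and $6\ell+1$ columns, and let $p$ be a central vertex. Let $\mathcal U$ consist of the vertical splits of $S$ for which both parts meet $B(p,\ell)$. Applying (4) to the middle $2\ell+1$ columns gives $\omega_S(\mathcal U)\ge e^{-CD}$.

Lemma A.1(b) applies to $\mathcal U$ at every nonzero frequency $2\pi j/n$, taken modulo $2\pi$. Fourier inversion on $\mathbb Z/n\mathbb Z$ shows that each residue class of $|U|$ modulo $n$ has weight at least $e^{-CD}/(2n)$. A class contains at most $n$ possible sizes. Thus, for every integer $a$, there is $a'\equiv a\pmod n$ such that vertical splits of size $a'$ have weight at least $e^{-CD}/(2m)$.

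Choose integers $a_1,\dots,a_{t-1}$ with $|a_j-jP|\le\Delta/2$. There are at least $(\Delta+1)/3$ choices for each. Place a copy $S_j$ of $S$ in $G$ with $(a_j-a_j')/n$ columns to its left. It lies within $6\ell+1$ columns of position $a_j/n$. These positions are at least $n/(2D)$ from each other and from the sides, so the copies fit in $G$ and are disjoint.

A vertical split of $S_j$ of size $a_j'$ leaves exactly $a_j$ vertices of $G$ on its left. Making these splits from left to right produces a plan in $\mathcal P_t$ under either schedule. By (4), its value of $\gamma_t/\tau(G)$ is at least the product of the weights of the splits. Different choices give different plans. Summing yields $Z_t/\tau(G)\ge(e^{-CD}q/6)^{t-1}$. ∎

### A.5 Regular Plans

Let $\partial$ be the outer cycle of the $(n+1)\times(n+1)$ dual grid. For a plan $\xi$, let $K(\xi)$ consist of $\partial$ and the duals of all edges between different regions. Its bounded faces are the regions. An *inner path* is a self-avoiding path in $K(\xi)$ disjoint from $\partial$.

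**Definition A.1 (Regular Plan).** Let $\lambda$ be a sufficiently large fixed power of $L$. A plan is *regular* if it has the following two properties.

- **(R1)** Every inner path of diameter $d$ has between $d^{5/4}/\lambda$ and $\lambda d^{5/4}$ edges.
- **(R2)** Let $\alpha$ be an inner path, and let $\beta$ be either $\partial$ or an inner path disjoint from $\alpha$. For every integer $a\ge1$, the vertices of $\alpha$ within distance $a$ of $\beta$ are covered by $\lambda$ boxes of radius $a$.

Merging regions only removes edges from $K(\xi)$, so every parent of a regular plan is regular.

**Lemma A.3 (Irregular Plans Are Rare).** *For each $r$, the ratio $\gamma_r(\mathrm{irregular})/\tau(G)$ is negligible.*

*Proof.* Let $T$ be a uniform spanning tree of $G$, and consider its dual forest rooted at $\partial$. Let $\Gamma_x$ be the union of $\partial$ and the branch of $x$. Let $\eta_{y,x}$ be the branch of $y$ stopped at $\Gamma_x$. Given $\Gamma_x$, it is a loop-erased walk.

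The covering bound and (K4), with $\mu=L^3$, show that the following hold for all $x,y$ and all integers $a\geq1$, except with negligible probability.

1. The vertices of $\eta_{y,x}$ within distance $a$ of $\Gamma_x$ are covered by $L^3$ boxes of radius $a$.
2. The path $\eta_{y,x}$ has at most $L^4a^{5/4}$ vertices in $B(x,a)$.
3. It has at least $\operatorname{dist}(y,\Gamma_x)^{5/4}/L^4$ edges.

For the first statement, $\Gamma_x$ has diameter $n$, so (K3) applies when $\kappa a<n/2$. Otherwise a bounded number of boxes covers the whole grid. Call $T$ *good* if all three statements hold.

A *segment* is a subpath of a branch that avoids $\partial$. The segment from $y$ to $x$ equals $\eta_{y,x}$. Suppose $T$ is good and the segment has diameter $d\geq1$. Statement 2 bounds its length by $L^4d^{5/4}$. If $d\geq4L^3$, statement 1 gives a vertex $y'$ on it farther than $\lfloor d/(4L^3)\rfloor$ from $\Gamma_x$. Statement 3 for $y'$ then bounds its length below by $d^{5/4}/\Lambda$. For smaller $d$, this lower bound is trivial.

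Next take disjoint segments $\alpha$ and $\beta$, starting at $y$ and $y'$. It is impossible that $\Gamma_y$ meets $\beta$ and also $\Gamma_{y'}$ meets $\alpha$, since the arrows would then form a cycle. Say $\beta$ avoids $\Gamma_y$. Then $\beta\subset\eta_{y',y}$ and $\alpha\subset\Gamma_y$, so statement 1 covers the vertices of $\beta$ close to $\alpha$. Doubling the radii covers the vertices of $\alpha$ close to $\beta$. Statement 1 also covers the vertices of any segment close to $\partial$.

Now suppose $\xi$ is obtained by deleting $r-1$ edges from a good tree $T$. Apart from the duals of these edges, all edges of $K(\xi)$ outside $\partial$ belong to the dual forest. Every inner path is thus a union of at most $2D$ segments and $D$ edges. The bounds for segments give (R1) and (R2), at the cost of a power of $D$.

Finally, $\gamma_r(\xi)$ counts the forests with components $\xi$, and each such forest extends to a spanning tree. A tree yields at most $(2mD)^D$ choices of deleted edges and seats. Hence
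$$\gamma_r(\mathrm{irregular})\le(2mD)^D\,\tau(G)\,\mathbb P(T\text{ is not good}).\qquad∎$$

Cut $K(\xi)$ at all vertices of degree at least three, and call the resulting paths and cycles outside $\partial$ *arcs*. Each arc separates a fixed pair of regions. Since $K(\xi)$ has at most $D$ bounded faces and minimum degree two, Euler's formula shows that there are at most $3D$ arcs. Removing the endpoints of an arc, or one vertex of a closed arc, leaves an inner path or the empty set.

For a parent $\xi'$ of $\xi$, consider the largest diameter of an arc between the two new regions. Let $d(\xi',\xi)$ be this diameter rounded down to a power of two.

**Lemma A.4 (Boundary Lengths).** *Let $\xi\in\mathcal P_r$ be regular, with $r\ge2$. Every parent satisfies $|\mathcal C(\xi',\xi)|\le\Lambda\, d(\xi',\xi)^{5/4}$, and some parent satisfies $d(\xi',\xi)\ge n/\Lambda$. Moreover,*
$$n^{5/4}/\Lambda\le b(\xi)\le\Lambda n^{5/4}.$$

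*Proof.* The upper bounds follow from (R1) and the bound on the number of arcs.

Choose a region $H$ of $\xi$, taking a multidistrict if there is one. Merging $H$ with any neighbor gives a parent under either schedule. Let $d$ be the largest diameter of an arc bordering $H$. At most $3Dd$ rows and $3Dd$ columns contain an edge leaving $H$.

If $3Dd<n$, the other rows and columns intersect one another, so they all lie in $H$ or all lie outside it. The opposite side then has at most $(3Dd)^2$ vertices, and it has at least $P/2$. In all cases, $d\ge\sqrt{P/2}/(3D)$. Now use (R1) and $\varphi\ge1/D$. ∎

**Lemma A.5 (Children at a Given Scale).** *For regular $\xi'\in\mathcal P_{r-1}$ and any power of two $d\le n$,*
$$\sum_{\substack{\xi\text{ a regular child of }\xi'\\ d(\xi',\xi)=d}}\frac{\gamma_r(\xi)}{\gamma_{r-1}(\xi')}\le\frac{\Lambda(\Delta+1)}{d^2}.$$

*Proof.* Fix the region $H$ being split, the allocation of its seats, and the size $a$ of one new region $U$. There are at most $D^2(2D\Delta+1)$ choices. It suffices to bound the total weight $\omega_H$ of the remaining splits by $\Lambda/d^2$. For each of them, choose an arc $\alpha$ between $U$ and $H\setminus U$ with diameter in $[d,2d)$.

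*Location of the arc.* We claim that $\alpha$ lies in one of $\Lambda$ boxes of radius $Cd$ determined by $\xi'$ and $d$. Put $d_0=\lfloor\sqrt{P/2}/4\rfloor$. If $2d>d_0$, the claim follows by covering the whole grid. So suppose $2d\le d_0$.

Every cycle of $K(\xi)$ encloses a region, and hence has diameter at least $\sqrt{P/2}$. In particular, $\alpha$ is not closed. Its endpoints $x,y$ belong to $K(\xi')$. Otherwise $U$ and $H\setminus U$ would alternate around an endpoint, which is impossible for two disjoint connected sets in the plane.

No path in $K(\xi')$ of diameter at most $2d_0$ joins $x$ to $y$, since with $\alpha$ it would form a cycle that is too small. In particular, $x$ and $y$ are not both on $\partial$. Say $x\notin\partial$.

Cut the arcs of $\xi'$ greedily into inner paths of diameter at most $d_0$ that cover all vertices of $K(\xi')$ outside $\partial$. By (R1), an arc has at most $\Lambda n^{5/4}$ edges, and every piece but its last has at least $d_0^{5/4}/\lambda$. There are therefore at most $\Lambda$ pieces.

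The vertex $y$ lies on $\partial$ or on a piece disjoint from the one containing $x$. Since $|x-y|<2d$, applying (R2) to all pairs proves the claim.

*Weight of the splits.* Put $\ell=\lfloor d/(\lambda L^2)\rfloor$. If $\ell<L^{130}$, then $d\le\Lambda$, and the boxes above contain at most $\Lambda$ edges. The splits cutting a given edge have weight at most $2$, by (K2). The total is at most $\Lambda$, which is at most $\Lambda/d^2$ after enlarging $\Lambda$.

Otherwise, apply (R2) to the child $\xi$. The interior vertices of $\alpha$ within distance $5\ell$ of $\partial$ or of another arc are covered by $(3D+1)\lambda$ boxes of radius $5\ell$. These cannot cover a connected set of diameter at least $d-2$. So $\alpha$ has an interior vertex farther than $5\ell$ from $\partial$ and from all other arcs.

Let $p$ be a nearest point of $\ell\mathbb Z^2$ to this vertex. Then $B(p,3\ell)\subset G$, and every edge in this box between different regions is dual to an edge of $\alpha$. Thus $B(p,3\ell)\subset H$, and both new regions meet $B(p,\ell)$. Both also leave $B(p,2\ell)$, because $(4\ell+1)^2<P/2$. Hence $U$ crosses $(p,\ell)$.

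By the claim, there are at most $\Lambda$ possible points $p$. Summing (3) over them gives $\Lambda/d^2$. ∎

### A.6 Proof of Proposition 3.2

*Normalizing constants.* By Lemmas A.2 and A.3, the irregular plans have negligible probability under each $\pi_r$. By Lemma A.4, every regular plan has a regular parent with $d\ge n/\Lambda$. Summing Lemma A.5 over these scales gives
$$\gamma_r(\mathrm{regular})\le\Lambda q\,\gamma_{r-1}(\mathrm{regular}).$$
Since $Z_1=\tau(G)$, we obtain
$$e^{-CD^2}q^{r-1}\le Z_r/\tau(G)\le\Lambda^Dq^{r-1}.\tag{5}$$

Every plan with at least two regions has $1/D\le b\le2m$. Lemma A.4 therefore gives
$$n^{5/4}Z_r/\Lambda\le\gamma_r(b)\le\Lambda n^{5/4}Z_r.\tag{6}$$
Now $p_r=\gamma_r(b)/(\mathcal KZ_{r-1})$ and $n^{5/4}q/\mathcal K=m^{-3/8}/(4D^3)$. The bounds on $p_r$ follow from (5) and (6), because $\Lambda^D\le e^{CD^2}(\log m)^{CD}$.

*One step at a fixed scale.* We have
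$$Q_r(\xi',\xi)=\frac{\gamma_r(\xi)}{\gamma_{r-1}(\xi')}\cdot\frac{\varphi(\xi',\xi)|\mathcal C(\xi',\xi)|}{b(\xi)}.$$
Let $Q_r^d$ be this kernel restricted to pairs with $\xi$ regular and $d(\xi',\xi)=d$. For such pairs, the second factor is at most $\Lambda(d/n)^{5/4}$, by Lemma A.4. Summing over children with Lemma A.5, and over the at most $D^2$ parents, gives respectively
$$Q_r^d1\le\Lambda q\,(n/d)^{3/4},\qquad \gamma_{r-1}Q_r^d\le\Lambda(d/n)^{5/4}\,\gamma_r.\tag{7}$$
Both inequalities hold pointwise.

*Second moment.* Fix $2\le r\le t\le D$, and let $u=Q_{r,t}1_{\rm regular}$. Since parents of regular plans are regular, $u$ vanishes on irregular plans. For $r<t$, it is the sum of the functions
$$u_{\mathbf d}=Q_{r+1}^{d_{r+1}}\cdots Q_t^{d_t}1$$
over at most $\Lambda^D$ sequences $\mathbf d$ of powers of two. By (7),
$$\gamma_r(u_{\mathbf d}^2)\le\big(\max u_{\mathbf d}\big)\,\gamma_r(u_{\mathbf d})\le\Lambda^Dq^{t-r}Z_t\prod_{j=r+1}^t(d_j/n)^{5/4-3/4}.$$
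The last product is at most one. Minkowski's inequality gives
$$\gamma_r(u^2)\le\Lambda^Dq^{t-r}Z_t,\tag{8}$$
which also holds for $r=t$.

Let $v=Q_{r,t}1_{\rm irregular}$. Since $Q_j1\le\max w_j\le\mathcal KD\le m^3$, we have $v\le m^{3D}$. Also $\gamma_r(v)=\gamma_t(\mathrm{irregular})$. Hence $\gamma_r(v^2)/\tau(G)$ is negligible.

The ratio defining $\chi$ is unchanged when $f$ is rescaled, so we may take $f=1$ or $f=b/n^{5/4}$. In both cases,
$$f\le\Lambda1_{\rm regular}+m1_{\rm irregular},\qquad\gamma_t(f)\ge Z_t/\Lambda.$$
The ratio is therefore at most
$$\frac{\Lambda\,\gamma_r(b)}{Z_t^2}\Big(\gamma_r(u^2/b)+m^2\gamma_r(v^2/b)\Big).$$
The term containing $v$ is negligible, by (5), (6) and $b\ge1/D$. On the support of $u$, we have $b\ge n^{5/4}/\Lambda$. By (6), (8) and (5), the term containing $u$ is at most
$$\Lambda^D\,q^{t-r}\,\frac{Z_r}{Z_t}\le\Lambda^De^{CD^2}.$$
Thus $\chi\le e^{CD^2}(\log m)^{CD}$. This proves Proposition 3.2, and with it Theorem 3.1. ∎
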